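\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}[lemma]{Example}

\newcommand\ANC{\mathrm{ANC}}
\newcommand\Irr{\mathrm{Irr}}
\newcommand\cD{\mathcal D}
\newcommand\cL{\mathcal L}
\newcommand\cP{\mathcal P}
\newcommand\hL{\widehat\Lambda}
\DeclareMathOperator\Tr{Tr}

\title{Star moments of the regular directed tree are $e$-positive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We view the $d$-regular directed tree as the Cayley graph of a free group and give a weight~$c_i$ to the arcs of the $i$-th generator. The star moment indexed by a word~$w$ on $\{1,{*}\}$ is then a symmetric polynomial~$X_w$ in the variables $x_i:=|c_i|^2$. We prove that, for every word, its expansion in elementary symmetric functions has non-negative coefficients:
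  \[
    X_w=\sum_{\pi}N_w(\pi)\prod_{V\in\pi}e_{|V|/2},
  \]
  where $\pi$ runs over the alternating non-crossing partitions of~$w$ and $N_w(\pi)$ counts certain decorations of the blocks by marked Dyck paths. The main step is to show that the chromatic symmetric functions of all plane trees with $n$ vertices have an $e$-positive sum. It follows that every star moment is a Schur-concave function of $(x_1,\ldots,x_d)$.
\end{abstract}

\maketitle

\section{Introduction}
Closed paths in regular trees govern the spectra of large sparse graphs. In the undirected case their numbers are the moments of the Kesten--McKay law~\cite{Kesten,McKay}. Giving a different weight to each direction of the tree leads to the anisotropic random walks studied in~\cite{FTS}.

In the directed case the adjacency matrix is not normal, and one must prescribe which steps of a path follow the arcs and which go against them. Dadoun and Oliveira Santos~\cite{DS} counted these paths and showed that their numbers are the limits of the expected star moments of uniform regular digraphs. (The convergence of the eigenvalue distribution itself was recently obtained by He and Huang~\cite{HH}.) Let us recall their setting. The $d$-regular directed tree~$T_d$, $d\ge2$, is the Cayley graph of the free group on $g_1,\ldots,g_d$, rooted at the identity~$o$. Write $[k]:=\{1,\ldots,k\}$, $g^1:=g$ and $g^*:=g^{-1}$. For a word $w=w_1\cdots w_k$ on $\Sigma:=\{1,{*}\}$, a \emph{$w$-path} is a sequence $(i_1,\ldots,i_k)$ such that
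\[
  g_{i_1}^{w_1}\cdots g_{i_k}^{w_k}=o,
\]
and the \emph{star moment} $M_d(w)$ is the number of $w$-paths in~$[d]^k$. Let $\ANC(w)$ be the set of non-crossing partitions of~$[k]$ in which every block has even size and carries an alternating subword of~$w$. Let $\ANC_2(w)$ be its subset of pair partitions. With $C_m$ the $m$-th Catalan number, \cite[Theorem~3]{DS} reads
\begin{equation}\label{eq:DS}
  M_d(w)=\sum_{\pi\in\ANC(w)}\ \prod_{V\in\pi}(-1)^{|V|/2-1}\,C_{|V|/2-1}\,d.
\end{equation}

The proof in~\cite{DS} sorts the $w$-paths according to a \emph{skeleton} $\pi\in\ANC_2(w)$, and the paths with a given skeleton turn out to be the proper colourings of a forest. So $M_d(w)$ is a sum of chromatic polynomials. This suggests treating it as Stanley~\cite{Stanley} treated the chromatic polynomial. Recall that the \emph{chromatic symmetric function} of a finite graph~$G$ is $X_G:=\sum_\kappa\prod_vx_{\kappa(v)}$, summed over the proper colourings~$\kappa$ of its vertices by positive integers. In the same way, we allow infinitely many generators and set
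\[
  X_w:=\sum_{\text{$w$-paths }(i_1,\ldots,i_k)}\ \prod_{t\,:\,w_t=1}x_{i_t}.
\]
This symmetric function is the anisotropic star moment. Indeed, if $A$ is the weighted adjacency matrix of~$T_d$ given by $A(v,vg_i):=c_i\in\mathbb C$, then
\[
  (A^{w_1}\cdots A^{w_k})(o,o)=X_w\bigl(|c_1|^2,\ldots,|c_d|^2\bigr),
\]
where the omitted variables are set to zero.

Let $e_j:=\sum_{i_1<\cdots<i_j}x_{i_1}\cdots x_{i_j}$, and $e_\lambda:=e_{\lambda_1}e_{\lambda_2}\cdots$ for an integer partition~$\lambda$. A symmetric function is \emph{$e$-positive} if its coefficients in the basis $(e_\lambda)$ are non-negative. In this note we ask whether the star moments~$X_w$ are $e$-positive. What is known about graphs points to a negative answer. Hikita's proof of the Stanley--Stembridge conjecture~\cite{Hikita} gives $e$-positivity for unit interval graphs, but the only trees among them are paths. Zheng~\cite{Zheng} showed that no tree with a vertex of degree at least six is $e$-positive, and every tree occurs as the forest of some skeleton. For $w=(1{*})^4$, one skeleton already contributes $X_{K_{1,3}}=4e_4+5e_{31}-2e_{22}+e_{211}$. Yet the sum over all skeletons of this word is
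\[
  X_{(1{*})^4}=20e_4+28e_{31}+6e_{22}+12e_{211}+e_{1111}.
\]
We show that the negative terms always disappear, and we describe what remains.

This requires some notation. Let $U$ be a block of a non-crossing partition. Its \emph{anchor} is the largest $a<\min U$ whose block contains an element greater than $\min U$, and the block of~$a$ is the \emph{parent} of~$U$. If there is no such~$a$, then $U$ is \emph{outer}. For $\pi\in\ANC(w)$, a block~$U$ is \emph{bad} if it has an anchor~$a$ and $w_a\ne w_{\min U}$; for pair partitions this is the notion used in~\cite{DS}. A \emph{decoration} of~$\pi$ consists of the following data for each block $V=\{v_1<\cdots<v_{2j}\}$:
\begin{enumerate}
  \item[(i)] \emph{heights} $h(v_1),\ldots,h(v_{2j})$ which move by steps $\pm1$, start from $h(v_1)=1$, and reach~$0$ for the first time at~$v_{2j}$;
  \item[(ii)] one \emph{marked couple} among $\{v_1,v_2\},\{v_3,v_4\},\ldots,\{v_{2j-1},v_{2j}\}$.
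\end{enumerate}
A decoration is \emph{admissible} if, for every bad block, neither element of its marked couple has the same height as its anchor. We write $N_w(\pi)$ for the number of admissible decorations of~$\pi$. The \emph{type} of~$\pi$ is the integer partition with parts $|V|/2$, $V\in\pi$.

\begin{theorem}[Elementary expansion of star moments]\label{thm:main}
  For every $k\ge0$ and every $w\in\Sigma^k$,
  \begin{equation}\label{eq:main}
    X_w=\sum_{\pi\in\ANC(w)}N_w(\pi)\prod_{V\in\pi}e_{|V|/2}.
  \end{equation}
  In particular $X_w$ is $e$-positive. The coefficient of~$e_\lambda$ is non-zero if and only if $\ANC(w)$ contains a partition of type~$\lambda$.
\end{theorem}

\noindent
For $w=1{*}1{*}$, the partitions $\{\{1,2\},\{3,4\}\}$, $\{\{1,4\},\{2,3\}\}$ and $\{\{1,2,3,4\}\}$ have respectively $1$, $0$ and $2$ admissible decorations, so that $X_w=e_1^2+2e_2$. In general, replacing $e_j$ by $\binom dj$ in~\eqref{eq:main} gives a formula for $M_d(w)$ with the same index set as~\eqref{eq:DS} and no signs.

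We deduce Theorem~\ref{thm:main} from a statement about plane trees, that is, rooted trees in which the children of each vertex are ordered. Let
\[
  \Theta_n:=\sum_{\tau}X_\tau,
\]
where $\tau$ runs over the $C_{n-1}$ plane trees with $n$ vertices. For a non-empty set~$W$ of integers with even size, let $\Irr(W)$ be the set of non-crossing partitions of~$W$ into blocks of even size such that $\min W$ and $\max W$ lie in the same block. We call these partitions \emph{irreducible}. Note that $\Irr([2n])\subseteq\ANC((1{*})^n)$.

\begin{theorem}[Elementary expansion for plane trees]\label{thm:trees}
  For every $n\ge1$,
  \begin{equation}\label{eq:trees}
    \Theta_n=\sum_{\pi\in\Irr([2n])}N_{(1{*})^n}(\pi)\prod_{V\in\pi}e_{|V|/2}.
  \end{equation}
  In particular $\Theta_n$ is $e$-positive. The coefficient of~$e_\lambda$ is positive for every partition~$\lambda$ of~$n$ with largest part $\lambda_1\ge2$.
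\end{theorem}

\noindent
A large uniform plane tree has a vertex of degree at least six with probability tending to one. By Zheng's theorem, only a vanishing proportion of the summands of~$\Theta_n$ are therefore $e$-positive. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:trees} are new. This includes the case $w=(1{*})^n$ of Theorem~\ref{thm:main}, which gives the moments of the anisotropic undirected tree.

Our last result is an application to the comparison of weights.

\begin{theorem}[Comparison of star moments]\label{thm:compare}
  Let $d\ge2$, let $x,y\in[0,\infty)^d$, and let $w$ be a word on~$\Sigma$.
  \begin{enumerate}
    \item[(a)] If $e_j(x)\le e_j(y)$ for all $j\in[d]$, then $X_w(x)\le X_w(y)$. In particular $X_w$ is Schur-concave on $[0,\infty)^d$.
    \item[(b)] If $x_1+\cdots+x_d=d$, then $X_w(x)\le M_d(w)$. Equality holds if and only if $x=(1,\ldots,1)$ or $|\ANC_2(w)|\le1$.
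  \end{enumerate}
\end{theorem}

The three theorems are proved in Section~\ref{sec:proofs}. The reduction to plane trees is bijective, whereas Theorem~\ref{thm:trees} is obtained from generating series and orthogonal polynomials. In Section~\ref{sec:free} we relate the results to free probability and to a commutative counterpart which goes back to Newman~\cite{Newman}.

\section{Combinatorial proofs}\label{sec:proofs}
\subsection{Reduction to plane trees.}
In this subsection we derive Theorem~\ref{thm:main} from Theorem~\ref{thm:trees}. We start from the description of $w$-paths by their skeletons.

\begin{lemma}[{\cite[Lemma~2.4]{DS}}]\label{lem:skeleton}
  The set of $w$-paths is the disjoint union, over $\pi\in\ANC_2(w)$, of the sets of sequences $(i_1,\ldots,i_k)$ which are constant on each block of~$\pi$ and take different values on each bad block and on its parent.
\end{lemma}

\noindent
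To see why, read $g_{i_1}^{w_1}\cdots g_{i_k}^{w_k}$ from left to right, cancel each letter against the last surviving one whenever possible, and let $\pi$ pair the positions cancelled together. When the first element of a non-outer block is read, the last surviving letter sits at its anchor, and these two letters must not cancel.

Let $F(\pi)$ be the forest whose vertices are the blocks of~$\pi$ and whose edges join each bad block to its parent. Lemma~\ref{lem:skeleton} says that
\begin{equation}\label{eq:forests}
  X_w=\sum_{\pi\in\ANC_2(w)}X_{F(\pi)}.
\end{equation}

We shall use two facts about a non-crossing partition.
\begin{enumerate}
  \item[(F1)] The elements strictly between two consecutive elements of a block form a union of blocks.
  \item[(F2)] If a block~$U$ has anchor~$a$, then $U$ lies between~$a$ and the next element~$a'$ of its parent, and the elements strictly between~$a$ and $\min U$ form a union of blocks.
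\end{enumerate}
Fact~(F1) restates the absence of crossings. For~(F2), the maximality of~$a$ gives $a'>\min U$, so $U\subseteq(a,a')$ by~(F1). A block meeting $(a,\min U)$ also lies in $(a,a')$, and by maximality of~$a$ it has no element beyond $\min U$.

For $\pi\in\ANC(w)$, let $\bar\pi$ be the partition obtained by merging every bad block with its parent. This extends to all of $\ANC(w)$ the merging operation in the proof of \cite[Theorem~3]{DS}. Let $\ANC_0(w)$ be the set of partitions in $\ANC(w)$ without bad blocks.

\begin{lemma}[Merging the bad blocks]\label{lem:merge}
  The map $\pi\mapsto\bigl(\bar\pi,(\pi|_W)_{W\in\bar\pi}\bigr)$ is a bijection from $\ANC(w)$ onto the set of pairs $\bigl(\sigma,(\pi_W)_{W\in\sigma}\bigr)$ with $\sigma\in\ANC_0(w)$ and $\pi_W\in\Irr(W)$. The bad blocks of~$\pi$ are exactly the non-outer blocks of the partitions~$\pi|_W$, and they have the same anchors in~$\pi$ and in~$\pi|_W$.
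\end{lemma}

\begin{proof}
  We first merge a single bad block~$U$ with its parent~$V$. Let $a,a'\in V$ be as in~(F2). Since $w_{\min U}\ne w_a$ and $|U|$ is even, we have $w_{\max U}=w_a\ne w_{a'}$. Hence $U\cup V$ carries an alternating subword. A block disjoint from $[a,a']$ does not cross $U\cup V$, because it does not cross~$V$. By~(F1) and~(F2), any remaining block lies in $(a,\min U)$, or between two consecutive elements of~$U$, or in $(\max U,a')$, so it does not cross $U\cup V$ either. The new partition thus belongs to $\ANC(w)$.

  Next we follow the anchors. Let $t$ be the minimum of a block $U'\ne U$, where $V$ is identified with $U\cup V$ after the merge. Call $i<t$ \emph{open} if its block has an element greater than~$t$, so that the anchor of~$U'$ is the largest open element. The merge changes the set of open elements only if $\max U<t<\max V$, and then it adds the elements of~$U$. In that case $a$ was open before the merge, and no element of $(a,\max U]$ was, since this interval was a union of blocks. So the anchor of~$U'$ either stays in place or moves from~$a$ to $\max U$. As $w_{\max U}=w_a$, we conclude that
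  \begin{equation}\label{eq:stable}
    \text{the merge does not affect whether $U'$ is bad,}
  \end{equation}
  and that the new parent of~$U'$, if any, contains the old one.

  Merging the bad blocks one at a time, we obtain $\bar\pi\in\ANC_0(w)$. Each $W\in\bar\pi$ is the union of one block of~$\pi$ that is not bad and of bad blocks descending from it. By~(F2), the former contains $\min W$ and $\max W$, so $\pi|_W\in\Irr(W)$. The anchor of a bad block contained in~$W$ belongs to~$W$, so it is also its anchor in~$\pi|_W$. The map is clearly injective.

  It remains to prove surjectivity. Given $\bigl(\sigma,(\pi_W)_{W\in\sigma}\bigr)$, the partition $\pi:=\bigcup_W\pi_W$ is non-crossing. By~(F1) applied to~$\pi_W$, two consecutive elements of a block of~$\pi_W$ are separated by an even number of elements of~$W$. Since $w$ alternates on~$W$, we get $\pi\in\ANC(w)$. In the same way, (F2) shows that a non-outer block~$U$ of~$\pi_W$, with anchor~$a$ in~$\pi_W$, satisfies $w_a\ne w_{\min U}$. Moreover $a$ is the anchor of~$U$ in~$\pi$: a larger candidate would lie outside~$W$, and its block in~$\sigma$ would cross~$W$. So these blocks are bad in~$\pi$, and merging them with their parents produces~$\sigma$. Because $\sigma$ has no bad block, \eqref{eq:stable} shows that no other block of~$\pi$ is bad. Hence $\bar\pi=\sigma$.
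\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:trees}]
  The parent relation, with children ordered from left to right, is the usual bijection between the pair partitions in $\Irr(W)$ and the plane trees with $|W|/2$ vertices. By Lemma~\ref{lem:merge}, the connected components of $F(\pi)$ are the trees of the partitions $\pi|_W$, $W\in\bar\pi$. Thus \eqref{eq:forests} becomes
  \begin{equation}\label{eq:factor}
    X_w=\sum_{\sigma\in\ANC_0(w)}\ \prod_{W\in\sigma}\Theta_{|W|/2}.
  \end{equation}
  For an alternating word every non-outer block is bad, by~(F2). So Lemma~\ref{lem:merge} also shows that a decoration of $\pi\in\ANC(w)$ is admissible if and only if its restriction to each~$\pi|_W$ is admissible for the word $(1{*})^{|W|/2}$, after relabelling~$W$ increasingly. Substituting \eqref{eq:trees} into~\eqref{eq:factor} therefore gives~\eqref{eq:main}.

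  By~\eqref{eq:main}, the function $e_\lambda$ can only occur if $\ANC(w)$ contains a partition of type~$\lambda$. Suppose that it does, and choose such a partition~$\pi$ minimizing $\sum_{V\in\pi}(\max V-\min V)$. Let $W=\{v_1<\cdots<v_{2m}\}$ be a block of~$\bar\pi$ with $m\ge2$. If $\pi|_W$ were a pair partition, we could replace it by $\{v_1,v_2\},\ldots,\{v_{2m-1},v_{2m}\}$ and obtain another element of $\ANC(w)$ of type~$\lambda$. The new pairs have smaller total length than the old pair $\{v_1,v_{2m}\}$ alone, which contradicts minimality. So each $\pi|_W$ either is a single pair or has a block of size at least~$4$. By Theorem~\ref{thm:trees}, its type has a positive coefficient in $\Theta_{|W|/2}$. The term $\sigma=\bar\pi$ of~\eqref{eq:factor} then contributes positively to~$e_\lambda$.
\end{proof}

\subsection{Elementary expansion of~$\Theta_n$.}
We now prove Theorem~\ref{thm:trees}. We characterize the generating series of the right-hand side of~\eqref{eq:trees} by a system of equations, and then build a solution of this system from the left-hand side.

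Let $\Lambda_n$ be the group of homogeneous symmetric functions of degree~$n$ with integer coefficients, and let $\hL:=\prod_{n\ge0}\Lambda_n$ be the ring of their formal sums. An element of~$\hL$ with constant term~$1$ is invertible. We write $e_0:=1$, $p_m:=\sum_ix_i^m$, and
\[
  \Theta:=\sum_{n\ge1}\Theta_n,\qquad s:=1-\Theta.
\]

\begin{lemma}[Equation for coloured plane trees]\label{lem:theta}
  We have $\Theta=\sum_{m\ge1}(-1)^{m-1}C_{m-1}\,p_m\,s^{1-2m}$.
\end{lemma}

\begin{proof}
  Let $\theta_i$ be the generating series of the properly coloured plane trees whose root has colour~$i$. Such a tree consists of its root and a sequence of trees whose roots have other colours. Hence $\theta_i=x_i/(1-\Theta+\theta_i)$, that is, $\theta_i(s+\theta_i)=x_i$. The only solution without constant term is $\theta_i=\sum_{m\ge1}(-1)^{m-1}C_{m-1}x_i^ms^{1-2m}$, and we sum over~$i$.
\end{proof}

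Let $\cD_j$ be the set of sequences $h=(h_1,\ldots,h_{2j-1})$ of positive integers with steps~$\pm1$ and $h_1=h_{2j-1}=1$. These are the possible heights on a block of size~$2j$, with the final~$0$ omitted. Let $\ell_r(h)$ be the number of indices~$t$ with $h_t=r$. Given $R_1,R_2,\ldots\in\hL$, write $R^h:=R_{h_1}\cdots R_{h_{2j-1}}$.

\begin{lemma}[Equations for admissible decorations]\label{lem:system}
  The system
  \begin{equation}\label{eq:system}
    Y=\sum_{j\ge1}j\,e_j\sum_{h\in\cD_j}R^h,\qquad
    Z_r=\sum_{j\ge1}e_j\sum_{h\in\cD_j}\ell_r(h)\,R^h,\qquad
    R_r=\frac1{1-Y+Z_r}\qquad(r\ge1)
  \end{equation}
  has a unique solution in~$\hL$. For this solution, the part of degree~$n$ of~$Y$ is the right-hand side of~\eqref{eq:trees}.
\end{lemma}

\begin{proof}
  Because of the factors~$e_j$, the series $Y$ and~$Z_r$ have no constant term, and their parts of degree~$n$ are determined by the parts of smaller degree. This proves uniqueness.

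  For existence, let $Y$ be the sum over $n\ge1$ of the right-hand sides of~\eqref{eq:trees}. It enumerates the irreducible partitions with an admissible decoration, where all non-outer blocks are bad and a block of size~$2j$ has weight~$e_j$. Let $Z_r$ enumerate those in which the marked couple of the outer block has an element of height~$r$.

  A decorated irreducible partition consists of its outer block $\{v_1<\cdots<v_{2j}\}$, with heights $h\in\cD_j$ and a marked couple, and of a possibly empty sequence of decorated irreducible partitions in each gap $(v_t,v_{t+1})$. The outer blocks of the members of this sequence all have anchor~$v_t$. The whole decoration is thus admissible if and only if, for every~$t$, each member is admissible and the marked couple of its outer block avoids the height~$h_t$. The $t$-th gap therefore contributes $1/(1-(Y-Z_{h_t}))=R_{h_t}$. Finally, the outer block has $j$ couples. Exactly $\ell_r(h)$ of them have an element of height $r\ge1$, because the two elements of a couple have different heights. This gives~\eqref{eq:system}.
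\end{proof}

We have to show that $Y=\Theta$. The series~$R_r$ will come from the recurrence coefficients of a formal Bernstein--Szeg\H o weight \cite[\S2.6]{Szego}, namely a semicircle law divided by $\prod_i(1+x_iz^2)$. A similar use of such coefficients as generating series of labelled objects appears in the work of Bouttier and Guitter on planar maps~\cite{BG}.

Let $\cL$ be the ring of formal sums $\sum_{n\ge0}f_n$, where $f_n$ is a Laurent series in~$z$ with coefficients in~$\Lambda_n$ and only finitely many positive powers. Let $\cP$ be the subring in which every~$f_n$ is a polynomial. Each element of~$\cL$ is uniquely the sum of an element of~$\cP$ and of a series in negative powers of~$z$, its \emph{negative part}. The map $f\mapsto f(0):=[z^0]f$ is a ring homomorphism from~$\cP$ to~$\hL$. We write $O(z^{-m})$ for a series involving only the powers $z^{-m},z^{-m-1},\ldots$ Set
\[
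  E:=\sum_{j\ge0}e_jz^{2j},\qquad K:=\sum_{m\ge0}C_m\,(sz)^{-2m-1}.
\]
Then $E$ is invertible in~$\cP$, and the Catalan recurrence gives
\begin{equation}\label{eq:quadratic}
  K\,(sz-K)=1.
\end{equation}
We define a $\hL$-linear form on~$\cP$ by
\[
  \nu(f):=[z^{-1}]\,\frac{fK}E.
\]
Its odd moments vanish, and $\nu(z^{2m})$ has constant term~$C_m$. The Hankel determinants of the standard semicircle law are equal to~$1$, so those of~$\nu$ are invertible in~$\hL$. Hence there are monic polynomials $P_r\in\hL[z]$ of degree~$r$, orthogonal for~$\nu$, and $H_r:=\nu(P_r^2)$ is invertible. They satisfy
\begin{equation}\label{eq:recurrence}
  P_0=1,\qquad P_1=z,\qquad zP_r=P_{r+1}+\gamma_rP_{r-1}\quad(r\ge1),
\end{equation}
with $\gamma_r:=H_r/H_{r-1}$. We also put $\gamma_0:=H_0$. From now on, $R_0,R_1,\ldots$ are the invertible elements of~$\hL$ defined by
\begin{equation}\label{eq:R}
  R_0:=1,\qquad R_rR_{r+1}=\gamma_r\quad(r\ge0).
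\end{equation}
In particular $H_r=\gamma_0\cdots\gamma_r=(R_1\cdots R_r)^2R_{r+1}$.

The next lemma is a form of the classical expansion of moments over weighted paths~\cite{Flajolet}.

\begin{lemma}[Path expansions]\label{lem:paths}
  For all $j\ge1$ and $r\ge0$,
  \[
    \nu(z^{2j-2})=\sum_{h\in\cD_j}R^h
    \qquad\text{and}\qquad
    \sum_{\substack{a,b\ge0\\a+b=2j-2}}\nu(z^aP_r)\,\nu(z^bP_r)
    =H_r\sum_{h\in\cD_j}\ell_{r+1}(h)\,R^h.
  \]
\end{lemma}

\begin{proof}
  Consider paths on $\{0,1,\ldots\}$ with steps~$\pm1$, where an up-step has weight~$1$ and a step from~$i$ to $i-1$ has weight~$\gamma_i$. Let $\omega_a(q,r)$ be the total weight of the paths of length~$a$ from~$q$ to~$r$. Iterating~\eqref{eq:recurrence} gives $z^aP_q=\sum_r\omega_a(q,r)P_r$. By orthogonality,
  \[
    \nu(z^aP_r)=H_r\,\omega_a(0,r)=\gamma_0\,\omega_a(r,0).
  \]
  Therefore $\nu(z^{2j-2})=\gamma_0\,\omega_{2j-2}(0,0)$ and $\nu(z^aP_r)\nu(z^bP_r)=H_r\,\gamma_0\,\omega_a(0,r)\,\omega_b(r,0)$. Summing the latter over $a+b=2j-2$ counts each path from~$0$ to~$0$ once for each of its visits to~$r$.

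  Raising such a path by one gives an element $h\in\cD_j$, and we claim that $\gamma_0$ times its weight is~$R^h$. Indeed, $\gamma_0=R_1$ accounts for $h_1=1$. A step from~$i$ to $i-1$ and the matching up-step end, after raising, at heights $i$ and $i+1$, and their joint weight is $\gamma_i=R_iR_{i+1}$.
\end{proof}

We come to the key identity. Define $Z_r$ by the second equation of~\eqref{eq:system}, using the series~\eqref{eq:R}.

\begin{lemma}[Key identity]\label{lem:key}
  For every $r\ge0$, we have $s+Z_{r+1}=1/R_{r+1}$.
\end{lemma}

\begin{proof}
  Let $S:=\sum_{a\ge0}\nu(z^a)z^{-a-1}$, which is the negative part of~$K/E$. Thus $S=K/E+\Phi$ with $\Phi\in\cP$, and $\Phi(0)=0$ because $K/E$ is odd in~$z$. Write $P_rS=P_r^\dagger+Q_r$, where $P_r^\dagger$ is a polynomial and
  \[
    Q_r=\sum_{a\ge0}\nu(z^aP_r)\,z^{-a-1}=H_r\,z^{-r-1}+O(z^{-r-2})
  \]
  is the negative part. Then
  \[
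    EQ_r=P_rK+\Psi,\qquad\text{where}\quad\Psi:=E\,(P_r\Phi-P_r^\dagger)\in\cP
    \quad\text{and}\quad\Psi(0)=-P_r^\dagger(0).
  \]
  By~\eqref{eq:quadratic},
  \[
    (P_rK+\Psi)\bigl(P_r(sz-K)+\Psi\bigr)=P_r^2+szP_r\Psi+\Psi^2.
  \]
  The left-hand side is $EQ_r\bigl(EQ_r+(sz-2K)P_r\bigr)$. Dividing by~$E$, we get
  \begin{equation}\label{eq:norm}
    EQ_r^2+(sz-2K)\,P_rQ_r=\frac{P_r^2+szP_r\Psi+\Psi^2}E.
  \end{equation}

  We compare the coefficients of~$z^0$ in~\eqref{eq:norm}. By Lemma~\ref{lem:paths},
  \[
    [z^0]\,EQ_r^2=\sum_{j\ge1}e_j\sum_{a+b=2j-2}\nu(z^aP_r)\,\nu(z^bP_r)=H_rZ_{r+1}.
  \]
  Since $P_rQ_r=H_rz^{-1}+O(z^{-2})$ and $K=O(z^{-1})$, the second term contributes~$sH_r$. The right-hand side is a product of elements of~$\cP$, so we may evaluate it at $z=0$. This yields
  \begin{equation}\label{eq:beta}
    H_r\,(s+Z_{r+1})=P_r(0)^2+P_r^\dagger(0)^2=:\beta_r.
  \end{equation}

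  It remains to compute~$\beta_r$. We have $P_0^\dagger=0$ and $P_1^\dagger=\gamma_0=R_1$, so $\beta_0=1$ and $\beta_1=R_1^2$. For $r\ge1$ the series $zQ_r$ has only negative powers. Multiplying~\eqref{eq:recurrence} by~$S$ and keeping the polynomial parts thus gives $zP_r^\dagger=P_{r+1}^\dagger+\gamma_rP_{r-1}^\dagger$. Setting $z=0$ in both recurrences, we find
  \[
    \beta_{r+1}=\gamma_r^2\,\beta_{r-1}=(R_rR_{r+1})^2\,\beta_{r-1}.
  \]
  By induction $\beta_r=(R_1\cdots R_r)^2=H_r/R_{r+1}$, and the lemma follows from~\eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
  Newton's identities say that
  \[
    \frac1E\sum_{j\ge1}j\,e_jz^{2j-2}=\sum_{m\ge1}(-1)^{m-1}p_m\,z^{2m-2}.
  \]
  Using successively Lemma~\ref{lem:paths}, the definition of~$\nu$ and Lemma~\ref{lem:theta}, we obtain
  \[
    \sum_{j\ge1}j\,e_j\sum_{h\in\cD_j}R^h
    =\nu\Bigl(\sum_{j\ge1}j\,e_jz^{2j-2}\Bigr)
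    =\sum_{m\ge1}(-1)^{m-1}p_m\,C_{m-1}\,s^{1-2m}=\Theta.
  \]
  So the first equation of~\eqref{eq:system} holds with $Y=\Theta$. The second holds by definition of~$Z_r$, and the third is Lemma~\ref{lem:key}. Formula~\eqref{eq:trees} now follows from Lemma~\ref{lem:system}.

  Finally, let $\lambda_1\ge2$. Take an outer block of size~$2\lambda_1$; its second element has height~$2$ in any decoration. In the gap following this element, place side by side intervals of sizes $2\lambda_2,2\lambda_3,\ldots$ as the other blocks. Choose any heights and mark the last couple of every block. The marked couples have heights $1$ and~$0$, so the decoration is admissible, and $e_\lambda$ has a positive coefficient.
\end{proof}

\begin{example}
  The first values are $\Theta_1=e_1$, $\Theta_2=2e_2$, $\Theta_3=6e_3+2e_{21}$, and
  \begin{align*}
    \Theta_4&=20e_4+16e_{31}+2e_{22}+2e_{211},\\
    \Theta_5&=70e_5+90e_{41}+26e_{32}+30e_{311}+6e_{221}+2e_{2111}.
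  \end{align*}
  Let us read the coefficient of~$e_{31}$ from~\eqref{eq:trees}. A block of size~$6$ has heights $121210$ or $123210$. If it is the outer block, the remaining pair must lie in a gap following a height other than~$1$. This leaves $2+3$ positions, with $3$ markings each. If it lies inside the pair, its marked couple must avoid the height~$1$, and only the middle couple of $123210$ does. The total is $15+1=16$.
\end{example}

\subsection{Comparison of star moments.}
The inequalities are now short to prove.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
  The first assertion of~(a) is immediate from Theorem~\ref{thm:main}. If $x$ majorizes~$y$, then $e_j(x)\le e_j(y)$ for all~$j$ \cite[Chapter~3, Section~F]{MOA}, which gives Schur-concavity. The inequality in~(b) is the case $y=(1,\ldots,1)$.

  We turn to the equality case. If $\ANC_2(w)$ is empty, then $X_w=0$ by~\eqref{eq:forests}. Otherwise $w$ has $n$ letters of each kind for some~$n$, and $X_w(1,0,0,\ldots)=1$. By~\eqref{eq:forests}, this means that exactly one element of $\ANC_2(w)$ has no bad block. If it is the only element, then $X_w=e_1^n$ and equality always holds. If there is another one, merging one of its bad blocks with its parent gives an element of $\ANC(w)$ of type $(2,1,\ldots,1)$. Then $e_2e_1^{n-2}$ has a positive coefficient in~$X_w$, by Theorem~\ref{thm:main}. Since $2e_2(x)=d^2-\sum_ix_i^2$ is maximal only at $x=(1,\ldots,1)$, the inequality is strict everywhere else.
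\end{proof}

\section{Free probability and Haar unitary matrices}\label{sec:free}
\subsection{Free probability.}
We close by placing the results in the framework of free probability, for which we refer to~\cite{NS}. If $u_1,\ldots,u_d$ are free Haar unitaries for a state~$\varphi$ and $A:=c_1u_1+\cdots+c_du_d$, then
\[
  \varphi(A^{w_1}\cdots A^{w_k})=X_w\bigl(|c_1|^2,\ldots,|c_d|^2\bigr).
\]
Theorem~\ref{thm:compare} is thus a Khintchine-type comparison which holds for all star moments at once.

The free cumulants of a Haar unitary, computed by Nica and Speicher \cite[Lecture~15]{NS}, give the weighted form of~\eqref{eq:DS}:
\[
  X_w=\sum_{\pi\in\ANC(w)}\ \prod_{V\in\pi}(-1)^{|V|/2-1}\,C_{|V|/2-1}\,p_{|V|/2}.
\]
Positivity cannot be read term by term from this formula, since the fourth cumulant is already $-p_2=2e_2-e_1^2$. The Boolean cumulants behave better. For an alternating word, $\ANC_0(w)$ consists of the partitions into intervals of even size, so~\eqref{eq:factor} gives
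\[
  \sum_{n\ge0}X_{(1{*})^n}=\frac1{1-\Theta}.
\]
In other words, $\Theta_n$ is the $n$-th Boolean cumulant of~$AA^*$, and Theorem~\ref{thm:trees} says that these cumulants are $e$-positive. From this point of view, \eqref{eq:factor} is a close relative of the expansions of moments of free variables in Boolean cumulants found in~\cite{FMNS,JL}. Those expansions do not concern the elementary basis, which enters only through Theorem~\ref{thm:trees}.

\subsection{Haar unitary matrices.}
Let $U_1,\ldots,U_d$ be independent Haar unitary matrices of size~$N$, and let $A_N:=c_1U_1+\cdots+c_dU_d$. Since the law of each~$U_i$ is invariant under multiplication by a phase, the expectation
\[
  X_w^{(N)}:=\frac1N\,\mathbb E\Tr\bigl(A_N^{w_1}\cdots A_N^{w_k}\bigr)
\]
defines a symmetric function of the variables $x_i=|c_i|^2$. By asymptotic freeness \cite[Lecture~23]{NS}, it converges to~$X_w$ as $N\to\infty$.

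For $N=1$ it is $e$-positive for a classical reason. The Bessel function $J_0$ has only real zeros, so that $\sum_{m\ge0}t^m/m!^2=\prod_{l\ge1}(1+b_lt)$ with $b_l>0$, and
\[
  \sum_{n\ge0}\mathbb E|A_1|^{2n}\,\frac{t^n}{n!^2}
  =\prod_{i=1}^d\prod_{l\ge1}(1+b_lx_it)
  =\prod_{l\ge1}\sum_{j\ge0}e_j\,(b_lt)^j.
\]
Factorizations of this kind underlie the Khintchine inequalities of Newman~\cite{Newman} and of Havrilla, Nayar and Tkocz~\cite{HNT}. They rely on commutativity and do not apply to the tree. We now know that $e$-positivity holds for $N=1$ and in the limit $N\to\infty$, by unrelated arguments. We leave open whether $X_w^{(N)}$ is $e$-positive for every~$N$ and every word~$w$.

\end{document}
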